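# Long-run Gains of Scale-free Adaptive Voltage Control under Recurring Load Steps: A Unique Limit Profile and a Hardy Inequality

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines what the adaptive gains of a scale-free voltage controller learn about the communication network when the load of a Microgrid keeps changing. The pilot-bus PI loop is closed through a linear sensitivity model, communication is undirected and delay-free, and the load steps are bounded and separated in time. If the sum of the squared steps diverges, the gain vector grows like its square root, in a unique direction. This direction depends only on the graph or, under switching with a dwell-time, on the graphs and their limiting shares of the steps. Its squared entries satisfy a Hardy inequality with constant 4 on every network. For a fixed graph whose expanded Laplacian has least eigenvalue $\lambda_1$, the smallest normalized gain is of order $\lambda_1^{1/2}$ and the weakest normalized modal coupling is of order $\lambda_1^{3/2}$. Both hold within a factor of order $\sqrt{\log N}$ for $N$ generators, and this factor is optimal over weighted graphs.**

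## I. Introduction

Secondary voltage control of a Microgrid must hold a pilot bus at its reference while the inverter interfaced distributed generators (IIDGs) share reactive power in given proportions. Nojavanzadeh, Lotfifard, Liu, Saberi and Stoorvogel [1] propose a two-layer scheme for this task. A PI controller at a lead IIDG turns the voltage error into a reactive power reference, and a scale-free protocol distributes that reference. Each IIDG raises its own gain by integrating a squared local error. The analysis in [1] takes the reference as given. In service, however, every load change moves the reference and raises the gains again. After a long time the gains are therefore a record of the network. We ask what this record contains.

Adaptive gains are meant to replace a design condition that needs global information, namely a coupling gain above a multiple of $1/\lambda_1$. The adaptation law goes back to high-gain stabilization [2]. The basic network results [3], [4] prove consensus and convergence of the gains to unspecified constants, and recent work describes such a gain as an estimate of global information [5]. A power law between adapted weights and node degrees was observed for chaotic oscillators in [6], mainly through simulation.

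Under persistent disturbances the gains are known to drift. This is pointed out in [7], and it is prevented by a dead zone in [7], [8] and by a modified adaptation law in [9]. These works give boundedness results for the altered protocols. To our knowledge, they and the related literature do not determine how the original law distributes gain over a general graph.

This paper makes three contributions, under the assumptions of Section II. (1) With the pilot-bus loop closed, the normalized gains converge from every initial condition to a unique profile $\rho^*$. The profile does not depend on the Riccati weight, the PI gains or the electrical sensitivities. (2) The squared entries of $\rho^*$ in any set of IIDGs sum to at most the capacity of that set. This yields a Hardy inequality with a universal constant. (3) On a fixed graph, the smallest entry of $\rho^*$ is $\sqrt{\lambda_1}$ up to an optimal logarithmic factor. Thus the protocol does learn the spectral gap, but with the opposite sign of exponent from the design rule $1/\lambda_1$.

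The proofs use two classical ideas: the monotonicity of saddle operators [10], applied here to the function $\rho v^2$, and Maz'ya's passage from capacity bounds to Hardy inequalities [11], [12]. We also borrow the inverse-gain Lyapunov function of [1], but no theorem of [1] is used.

Section II gives the model and Section III states the results. Section IV treats particular networks, and Section V concludes. The proofs are in the appendices.

## II. Modelling of the Microgrid with the Pilot-bus Loop Closed

We write $\mathbf 1$ for the all-ones vector, $|\cdot|$ for the Euclidean norm, and $D_\rho=\operatorname{diag}(\rho)$. Vector inequalities are entrywise, and $\preceq$ is the order of symmetric matrices.

Let $p_i$ be the reactive power deviation of the $i$th IIDG divided by its participation factor. As in [1], the IIDGs are double integrators:

$$\dot p_i=q_i,\qquad \dot q_i=u_i,\qquad i=1,\dots,N. \tag{1}$$

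The voltage error $y=V_{pilot}-V_{ref}$ is described by a linear sensitivity model. The reference $r=\Delta Q_{ref}$ comes from the PI law of [1], written with negative feedback:

$$y=b^Tp+d(t),\qquad r=-K_py-K_Iz,\qquad \dot z=y. \tag{2}$$

Here $d$ represents the load. We assume $b_0:=b^T\mathbf 1>0$, $K_p>0$ and $K_I>0$.

**Definition 1** An *expanded Laplacian* is a positive definite symmetric matrix $L$ with

$$\psi^TL\psi=\sum_{i<j}a_{ij}(\psi_i-\psi_j)^2+\sum_i\iota_i\psi_i^2,\qquad a_{ij}\ge0,\ \iota_i\ge0.$$

The $a_{ij}$ are link weights, and $\iota=L\mathbf 1$ is the vector of pinning weights, which [1] takes in $\{0,1\}$. Positive definiteness means that every IIDG is connected to one that receives the reference.

**Assumption 1** There are $\delta>0$ and event times $0=t_0<t_1<\cdots$ with $t_{n+1}-t_n\ge\delta$ such that the following hold.

(a) The load $d$ is constant on each $[t_n,t_{n+1})$. Its jumps $d_n$ at $t_n$, $n\ge1$, are bounded and may be zero, and

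$$J(t):=\sum_{0<t_n\le t}d_n^2\to\infty.$$

(b) On $[t_n,t_{n+1})$ the communication is delay-free, with matrix $L(t)=L_{\sigma_n}$ from a finite family $\{L_l\}$ of expanded Laplacians.

(c) The following shares exist:

$$\pi_l=\lim_{t\to\infty}\frac1{J(t)}\sum_{0<t_n\le t,\ \sigma_n=l}d_n^2 .$$

We put $L_\pi=\sum_l\pi_lL_l$. For a fixed graph, (c) is automatic and $L_\pi=L$.

## III. Long-run Gains of the Distributed Cooperative Controller

**Protocol of [1]:** Let $(A,B)$ be the double integrator, let $M\succ0$, and let $P\succ0$ solve $PA+A^TP-PBB^TP+M=0$. Write $B^TP=(k_1\ \ k_2)$. Both entries are positive because $A-BB^TP$ is Hurwitz. With the reference state $(r,0)$, the protocol is

$$u_i=-\rho_iv_i,\qquad \dot\rho_i=v_i^2,\qquad \rho_i(0)\ge0, \tag{3}$$

where

$$v=L(t)e,\qquad e=k_1(p-r\mathbf 1)+k_2q. \tag{4}$$

**Definition 2** For an expanded Laplacian $L$ and a vector $\rho>0$, let

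$$W_i(\rho;L)=\int_0^\infty\big(L\exp(-D_\rho Lt)\mathbf 1\big)_i^2\,dt.$$

A *limit profile* is a vector $\rho^*>0$ with

$$\rho^*=2\sum_l\pi_l\,W(\rho^*;L_l). \tag{5}$$

Equation (5) involves only the communication graphs and their shares.

**Theorem 1 (existence and uniqueness)** *Every finite family of expanded Laplacians, with any probability vector $\pi$, has exactly one limit profile.*

*Proof:* See Appendix A.

**Theorem 2 (limit law)** *Consider (1)–(4) under Assumption 1, and let $\kappa=k_1K_p/\sqrt{k_2}$. Every solution exists for all $t\ge0$, and*

$$\lim_{t\to\infty}\frac{\rho(t)}{\kappa\sqrt{J(t)}}=\rho^*. \tag{6}$$

*For a fixed graph, $\rho(t)=\kappa\sqrt{J(t)}\,\rho^*+O\big(J(t)^{1/4}\big)$ as $t\to\infty$.*

*Proof:* See Appendix B.

The limit is taken for a given Microgrid, and the error term is not claimed to be uniform in $N$. In contrast, the following bounds on $\rho^*$ have explicit constants valid for all networks.

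**Definition 3** The *capacity* of a set $S$ of IIDGs is

$$\operatorname{cap}_L(S)=\min\{\psi^TL\psi:\ \psi_i=1\text{ for }i\in S\}.$$

It is the effective conductance between $S$ and the reference in the communication graph.

**Theorem 3 (capacity and Hardy inequalities)** *For every family and every $\pi$ as in Theorem 1, and every set $S$,*

$$\sum_{i\in S}(\rho_i^*)^2\le\operatorname{cap}_{L_\pi}(S), \tag{7}$$

*with equality when $S=\{1,\dots,N\}$. Moreover,*

$$\sum_i(\rho_i^*)^2\psi_i^2\le4\,\psi^TL_\pi\psi\qquad\text{for all }\psi\in\mathbb R^N. \tag{8}$$

*Proof:* See Appendix C.

In particular, a single lead IIDG with unit pinning weight gives $|\rho^*|=1$, whatever the size of the network.

For frozen positive gains and a constant reference, the poles of (1), (3) are the roots of $s^2+\mu(k_2s+k_1)$, where $\mu$ runs over the eigenvalues of $D_\rho L$. We call these eigenvalues the *modal couplings*. On a fixed graph, Theorem 2 shows that the modal couplings divided by $\kappa\sqrt{J(t)}$ converge to the eigenvalues of $D_{\rho^*}L$.

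**Theorem 4 (three-halves law)** *Let the graph be fixed. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $L$, and let $\mu_1\le\dots\le\mu_N$ be those of $D_{\rho^*}L$. Then $\mu_j\le2\lambda_j^{3/2}$ for every $j$, and*

$$\frac{4}{3\sqrt{2+\ln N}}\ \le\ \frac{\min_i\rho_i^*}{\lambda_1^{1/2}}\ \le\ \frac{\mu_1}{\lambda_1^{3/2}}\ \le\ 2. \tag{9}$$

*Within the class of Definition 1, both ratios attain each of the two outer bounds, up to absolute constant factors, for arbitrarily large $N$.*

*Proof:* See Appendix C for the bounds, and Scenarios 3 and 4 for their sharpness.

Multiplying $L$ by $c$ multiplies $\rho^*$ by $\sqrt c$, so no other exponents could be universal. Theorem 4 shows that these exponents remain correct when $\lambda_1$ is small because of the size or shape of the network.

## IV. Results for Particular Networks

The graph is fixed in each scenario.

**Scenario 1:** *A ring with one lead IIDG and unit weights.*

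The ring is the architecture simulated in [1]. Let $\nu_i$ be two plus the distance from IIDG $i$ to the lead.

**Proposition 1** *For every $N\ge3$ and every $i$,*

$$\frac1{10\,\nu_i}\le\rho_i^*\le\frac3{\nu_i}.$$

*Proof:* See Appendix D.

Up to constants, the squared gains are the inverse-square weight of the classical Hardy inequality. Here $\lambda_1$ is of order $N^{-2}$, so Proposition 1 and (9) show that $\mu_1$ is of order $N^{-3}$. Equal gains with the same Euclidean norm would give the larger order $N^{-5/2}$. As a numerical illustration, for $N=4$ the profile is approximately $(0.654,\,0.441,\,0.428,\,0.441)$, listed around the ring from the lead.

**Scenario 2:** *A complete graph with one lead IIDG and unit weights.*

The $N-1$ followers have capacity $(N-1)/N$, and their gains are equal by uniqueness. Also $\|L^{-1}\mathbf 1\|_\infty=N+1$. Hence (7) and the bound (A.2) below give, for each follower,

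$$\frac8{9(N+1)}\le(\rho_i^*)^2\le\frac1N.$$

**Scenario 3:** *Every IIDG receives the reference with unit weight.*

Here $L\mathbf 1=\mathbf 1$, so $W(\mathbf 1;L)=\frac12\mathbf 1$ and $\rho^*=\mathbf 1$. Both ratios in (9) equal one for every $N$.

**Scenario 4:** *A hierarchical network with graded pinning.*

Take the full binary tree with $n\ge2$ levels and unit link weights, so that $N=2^n-1$. The leaves form level 1 and the root is level $n$. Give each node of level $k$ the pinning weight $8/k$.

**Proposition 2** *For this network, $\lambda_1\ge3-2\sqrt2$ and $\mu_1\le24/\sqrt n$.*

*Proof:* See Appendix D.

Both ratios in (9) are therefore $O(1/\sqrt{\log N})$ on these trees.

## V. Conclusion

The long-run behavior of the adaptive voltage controller of [1] was determined for a linear pilot-bus model with recurring, separated load steps and undirected, delay-free communication. The gains grow along a unique profile whose squared entries are controlled by capacities. On a fixed graph, the weakest normalized modal coupling scales as the three-halves power of the spectral gap, up to an optimal logarithmic factor. Every fixed gain threshold is eventually passed, but sets of IIDGs with a weak connection to the reference receive little of the growth. Directed links, delays and nonlinear power flow are not covered.

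## Appendix A

We use the following standard facts on M-matrices [13]. An expanded Laplacian and its principal submatrices have entrywise nonnegative inverses. For $\rho>0$, the matrix $\exp(-D_\rho Lt)$ is entrywise nonnegative and decays exponentially.

Put

$$\varphi(t)=\exp(-D_\rho Lt)\mathbf 1,\qquad f=-\dot\varphi=D_\rho L\varphi=\exp(-D_\rho Lt)D_\rho\iota .$$

Then $f\ge0$ and $0\le\varphi\le\mathbf 1$, and each $f_i$ is a probability density on $[0,\infty)$. Writing $\|\cdot\|$ for the $\mathcal L_2$ norm, we have $\|f_i\|^2=\rho_i^2W_i(\rho;L)$. For a fixed graph, (5) thus reads $(\rho_i^*)^3=2\|f_i\|^2$.

We also need the scalar identity

$$2(v-v')(\rho v-\rho'v')=(\rho+\rho')(v-v')^2+(\rho-\rho')(v^2-v'^2). \tag{A.1}$$

**Lemma 1** *Let $\rho,\rho'>0$ and $H(L)=\|L^{-1}\mathbf 1\|_\infty$. Then*

(a) $2\sum_i\rho_iW_i(\rho;L)=\mathbf 1^TL\mathbf 1$;

(b) $\|f_i\|^2\ge4\min_j\rho_j/(9H(L))$;

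(c) $(\rho-\rho')^T\big(W(\rho;L)-W(\rho';L)\big)\le0$.

*Proof:* (a) Integrate $\frac d{dt}\varphi^TL\varphi=-2\sum_i\rho_i(L\varphi)_i^2$.

(b) The mean of $f_i$ is

$$m=\int_0^\infty\varphi_i\,dt=(L^{-1}D_\rho^{-1}\mathbf 1)_i\le\frac{H(L)}{\min_j\rho_j}.$$

By the Cauchy–Schwarz inequality, $2m\le\int_0^\infty(3m-t)_+f_i\,dt\le3m^{3/2}\|f_i\|$. Hence $\|f_i\|^2\ge4/(9m)$.

(c) Let $\varphi'$ correspond to $\rho'$, and put $v=L\varphi$ and $v'=L\varphi'$. The function $(\varphi-\varphi')^TL(\varphi-\varphi')$ vanishes at $t=0$ and at infinity. Its derivative is $-2\sum_i(v_i-v_i')(\rho_iv_i-\rho_i'v_i')$. Integrating and using (A.1), the expression in (c) equals $-\int_0^\infty\sum_i(\rho_i+\rho_i')(v_i-v_i')^2dt$. ∎

*Proof of Theorem 1:* Define

$$\rho_-^2=\frac8{9\max_lH(L_l)},\qquad \rho_+^2=\max_l\mathbf 1^TL_l\mathbf 1.$$

Every expanded Laplacian satisfies $N=\iota^TL^{-1}\mathbf 1\le H(L)\,\mathbf 1^TL\mathbf 1$, so $\rho_-\le\rho_+$. Consider the continuous map

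$$\Phi_i(\rho)=\Big(2\rho_i^2\sum_l\pi_lW_i(\rho;L_l)\Big)^{1/3}.$$

On $[\rho_-,\rho_+]^N$, Lemma 1(a) gives $\Phi_i^3\le\rho_i\rho_+^2\le\rho_+^3$, and Lemma 1(b) gives $\Phi_i^3\ge\rho_-^3$. Brouwer's theorem yields a fixed point in this box, which solves (5).

If $\rho$ and $\rho'$ both solve (5), Lemma 1(c) gives $|\rho-\rho'|^2\le0$. ∎

For a fixed graph, the proof also shows that

$$\min_i(\rho_i^*)^2\ge\frac8{9H(L)}. \tag{A.2}$$

## Appendix B

In this appendix, $c$ and $C$ are positive constants that may depend on the system, the event sequence and the initial state, but not on time. Choose $\beta,\gamma>0$ with $\beta I\preceq L_l\preceq\gamma I$ for all $l$.

Put $\xi=p-r\mathbf 1$. Between events,

$$\dot e=-k_2D_\rho v+g,\qquad g:=k_1\dot\xi. \tag{B.1}$$

At $t_n$, the vector $e$ jumps by $\eta_n\mathbf 1$, where $\eta_n=k_1K_pd_n$. We set $\eta_0=0$. The first task is to bound the effect $g$ of the slow dynamics and the outer loop.

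**Lemma 2** *Under Assumption 1, every solution is global and, as $t\to\infty$,*

$$\int_0^t|g|^2=O(J(t)),\qquad \int_0^t|e|^2=o(J(t)),\qquad \sum_{0<t_n\le t}|e(t_n^-)|^2=o(J(t)).$$

*Proof:* Let $a=k_1/k_2$. Between events, $q=-a\xi+e/k_2$ and

$$\dot\xi=(I+K_p\mathbf 1b^T)q+K_Iy\mathbf 1,\qquad \dot y=b^Tq.$$

This is a time-invariant linear system with state $(\xi,y)$ and input $e$. Its state matrix acts as $-aI$ on the subspace $\{b^T\xi=0,\ y=0\}$. The remaining coordinates $(b^T\xi,y)$ have characteristic polynomial $s^2+a(1+K_pb_0)s+aK_Ib_0$. The matrix is therefore Hurwitz.

The state jumps by $d_n(K_p\mathbf 1,1)$ at $t_n$. The squared $\mathcal L_2[0,t]$ norm of the response to these jumps is at most $C\sum_{t_j,t_n\le t}|d_jd_n|\exp(-c\delta|j-n|)\le CJ(t)$. Since $g$ is linear in $(\xi,y,e)$, on the interval of existence we have

$$\int_0^t|g|^2\le C\Big(1+J(t)+\int_0^t|e|^2\Big). \tag{B.2}$$

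Next fix $R>0$. The constants $C$ below do not depend on $R$. Put $\hat\rho_i=\max(\rho_i,R)$ and $h_i=k_2(R-\rho_i)_+v_i$. Then

$$\dot e=-k_2D_{\hat\rho}Le+g+h,\qquad \int_0^th_i^2=k_2^2\int_0^t(R-\rho_i)_+^2\dot\rho_i\le\frac{k_2^2R^3}3.$$

Let $V=\sum_ie_i^2/\hat\rho_i\le|e|^2/R$ and $\theta=k_2\beta/2$. Since $\hat\rho$ is nondecreasing,

$$\dot V\le-4\theta|e|^2+\frac2R|e||g+h|\le-\theta|e|^2-\theta RV+F,\qquad F=\frac{|g+h|^2}{2\theta R^2}. \tag{B.3}$$

Take $R$ so large that $\exp(-\theta R\delta)\le1/4$. Then

$$V(t_n)\le2V(t_n^-)+\frac{2N\eta_n^2}R\le\frac12V(t_{n-1})+2\int_{t_{n-1}}^{t_n}F+\frac{2N\eta_n^2}R.$$

Summing gives $\sum_{t_n\le t}V(t_n)\le2V(0)+4\int_0^tF+CJ(t)/R$. Integrating (B.3) over each interval between events now gives

$$\int_0^t|e|^2\le C_R+\frac CRJ(t)+\frac C{R^2}\int_0^t|g|^2,$$

where $C_R$ depends on $R$. Combining this with (B.2), for every large $R$ we obtain, with new constants,

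$$\int_0^t|e|^2\le C_R+\frac CRJ(t).$$

Thus $\rho$ is bounded on bounded intervals. The other equations are linear for given $\rho$, so the solution is global. Since $R$ is arbitrarily large, the second claim follows, and (B.2) gives the first.

Finally, between events $\frac d{dt}e^TLe\le2\gamma|e||g|$. Averaging over starting times in $[t_n-\delta,t_n)$ gives

$$\beta|e(t_n^-)|^2\le\int_{t_n-\delta}^{t_n}\Big(\frac\gamma\delta|e|^2+2\gamma|e||g|\Big).$$

These intervals are disjoint, so the third claim follows from the first two and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2:* We construct an approximate solution with the claimed gains and then compare it with the true solution.

Let $s_n=1+\kappa^2J(t_n)$. Its increments $\Delta_n=s_n-s_{n-1}=\eta_n^2/k_2$ are bounded, and we set $\Delta_0=0$. Summation by parts, together with $s_j(s_j^{-1/2}-s_{j+1}^{-1/2})\le s_{j+1}^{1/2}-s_j^{1/2}$, shows that for any real sequence $(a_j)$,

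$$\sum_{j\le n}a_j=O(s_n)\ \Longrightarrow\ \sum_{j\le n}\frac{a_j}{\sqrt{s_j}}=O(\sqrt{s_n}), \tag{B.4}$$

and likewise with $o$ in place of $O$. Also,

$$0\le2(\sqrt{s_j}-\sqrt{s_{j-1}})-\frac{\Delta_j}{\sqrt{s_j}}\le\Delta_j\big(s_{j-1}^{-1/2}-s_j^{-1/2}\big).$$

Summing this inequality, and then applying (B.4) with Assumption 1(c), gives

$$\sum_{j\le n}\frac{\Delta_j}{\sqrt{s_j}}=2\sqrt{s_n}+O(1),\qquad \sum_{j\le n,\ \sigma_j=l}\frac{\Delta_j}{\sqrt{s_j}}=2\pi_l\sqrt{s_n}+o(\sqrt{s_n}). \tag{B.5}$$

***Step 1:*** For $t\in[t_n,t_{n+1})$ define

$$\bar e(t)=\eta_n\exp\big(-k_2\sqrt{s_n}\,D_{\rho^*}L_{\sigma_n}(t-t_n)\big)\mathbf 1.$$

Put $\bar v=L(t)\bar e$ and $\bar\rho_i(t)=\rho_i^*+\int_0^t\bar v_i^2$. A change of the time variable gives

$$\bar\rho(t_{n+1})-\bar\rho(t_n)=\frac{\Delta_n}{\sqrt{s_n}}\Big(W(\rho^*;L_{\sigma_n})+O\big(\exp(-c\sqrt{s_n})\big)\Big). \tag{B.6}$$

The series $\sum_n\Delta_n\exp(-c\sqrt{s_n})$ converges for every $c>0$, by comparison with an integral. Hence the error terms in (B.6) are summable, and

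$$\sum_{n\ge1}|\bar e(t_n^-)|^2<\infty. \tag{B.7}$$

By (5), (B.5) and (B.6),

$$\varepsilon_n:=\sup_{t\in[t_n,t_{n+1})}\big|\bar\rho(t)-\sqrt{s_n}\rho^*\big|=o(\sqrt{s_n}),$$

and $\varepsilon_n=O(1)$ for a fixed graph. Since also $\bar\rho\ge\rho^*>0$, we have $\bar\rho_i\ge c\sqrt{s_n}$ on $[t_n,t_{n+1})$ for all $i$ and $n$. On that interval,

$$\dot{\bar e}=-k_2D_{\bar\rho}\bar v+\bar g,\qquad \bar g=k_2\big(D_{\bar\rho}-\sqrt{s_n}D_{\rho^*}\big)\bar v,$$

and (B.6) gives

$$\int_{t_n}^{t_{n+1}}|\bar g|^2\le C\varepsilon_n^2\frac{\Delta_n}{\sqrt{s_n}}. \tag{B.8}$$

***Step 2:*** Let

$$U=(e-\bar e)^TL(t)(e-\bar e)+\frac{k_2}2|\rho-\bar\rho|^2.$$

By (A.1), the terms containing $\rho-\bar\rho$ cancel in its derivative. On $(t_n,t_{n+1})$,

$$\dot U=-k_2\sum_i(\rho_i+\bar\rho_i)(v_i-\bar v_i)^2+2(v-\bar v)^T(g-\bar g)\le C\,\frac{|g|^2+|\bar g|^2}{\sqrt{s_n}}.$$

The last inequality uses only $\rho_i\ge0$ and $\bar\rho_i\ge c\sqrt{s_n}$.

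Integrate up to a time $t\in[t_n,t_{n+1})$. By Lemma 2 and (B.4), the terms with $g$ contribute $O(\sqrt{s_n})$. By (B.8), the terms with $\bar g$ contribute at most $C\sum_{j\le n}\varepsilon_j^2\Delta_j/s_j$. This is $o(s_n)$ in general and $O(\log s_n)$ for a fixed graph.

It remains to add the jumps of $U$. By construction, $(e-\bar e)(t_j)=e(t_j^-)$. The jump at $t_j$ is therefore at most $\gamma|e(t_j^-)|^2$, and these bounds sum to $o(s_n)$ by Lemma 2. For a fixed graph, the jump is at most $2\gamma|e(t_j^-)||\bar e(t_j^-)|$. These bounds sum to $O(\sqrt{s_n})$ by Lemma 2, (B.7) and the Cauchy–Schwarz inequality.

Hence $U(t)=o(s_n)$ in general, and $U(t)=O(\sqrt{s_n})$ for a fixed graph. Both claims follow from

$$\big|\rho(t)-\sqrt{s_n}\rho^*\big|\le\sqrt{2U(t)/k_2}+\varepsilon_n. \qquad ∎$$

## Appendix C

*Proof of Theorem 3:*

***Step 1 (capacity):*** Fix an expanded Laplacian $L$, a vector $\rho>0$, and a nonempty set $S$ with complement $T$. Let

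$$K=L_{SS}-L_{ST}L_{TT}^{-1}L_{TS},$$

with $K=L$ if $T$ is empty. Minimizing over the coordinates in $T$ gives $\operatorname{cap}_L(S)=\mathbf 1^TK\mathbf 1$.

Take $\varphi$ and $f$ as in Appendix A, so that $L\varphi=D_\rho^{-1}f\ge0$. The entries of $-L_{ST}$ and $L_{TT}^{-1}$ are nonnegative. Hence

$$K\varphi_S=(L\varphi)_S-L_{ST}L_{TT}^{-1}(L\varphi)_T\ge(L\varphi)_S. \tag{C.1}$$

Since $f\ge0$,

$$-\frac d{dt}\varphi_S^TK\varphi_S=2f_S^TK\varphi_S\ge2\sum_{i\in S}\rho_i(L\varphi)_i^2.$$

Integration gives $2\sum_{i\in S}\rho_iW_i(\rho;L)\le\operatorname{cap}_L(S)$. Apply this to $\rho^*$ and each $L_l$, and use (5):

$$\sum_{i\in S}(\rho_i^*)^2\le\sum_l\pi_l\operatorname{cap}_{L_l}(S)\le\operatorname{cap}_{L_\pi}(S).$$

The last inequality holds because capacity is a minimum of linear functions of $L$. Equality for the full set follows from Lemma 1(a).

***Step 2 (Hardy inequality):*** This step is the known capacitary argument [11], [12], included for completeness. Write $L=L_\pi$. Taking absolute values of the entries of $\psi$ does not increase $\psi^TL\psi$, so assume $\psi\ge0$.

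For $\tau>0$, let $S_\tau=\{i:\psi_i>\tau\}$ and $c_\tau=\operatorname{cap}_L(S_\tau)$. Let $h_\tau$ be the minimizer in Definition 3, which is zero if $S_\tau$ is empty. The vector $Lh_\tau$ vanishes off $S_\tau$ and equals $K\mathbf 1$ on $S_\tau$, with $K$ formed for that set. It is nonnegative by (C.1) at time zero, and its entries sum to $c_\tau$. Consequently,

$$\psi^TLh_\tau\ge\tau c_\tau,\qquad h_{\tau'}^TLh_\tau=c_\tau\quad(\tau'\le\tau).$$

Put $h=\int_0^\infty h_\tau\,d\tau$ and $X=\int_0^\infty2\tau c_\tau\,d\tau$. Then $h^TLh=X$ and $\psi^TLh\ge X/2$. The Cauchy–Schwarz inequality gives $X\le4\psi^TL\psi$. By (7),

$$\sum_i(\rho_i^*)^2\psi_i^2=\int_0^\infty2\tau\sum_{i\in S_\tau}(\rho_i^*)^2\,d\tau\le X. \qquad ∎$$

*Proof of the bounds in Theorem 4:* Inequality (8) says that $D_{\rho^*}^2\preceq4L$. The square root preserves the order of positive semidefinite matrices [14, Ch. V], so $D_{\rho^*}\preceq2L^{1/2}$. Therefore

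$$\big(\min_i\rho_i^*\big)L\ \preceq\ L^{1/2}D_{\rho^*}L^{1/2}\ \preceq\ 2L^{3/2}.$$

The middle matrix is similar to $D_{\rho^*}L$. The min–max principle gives $\lambda_j\min_i\rho_i^*\le\mu_j\le2\lambda_j^{3/2}$ for every $j$.

Each entry of $\exp(-Lt)\mathbf 1$ is at most $\min\{1,\sqrt N\exp(-\lambda_1t)\}$. Integrating over $t$ gives

$$H(L)\le\frac{2+\ln N}{2\lambda_1}.$$

With (A.2), this is the first inequality of (9). ∎

## Appendix D

Here $\varphi$ and $f$ are formed with $\rho=\rho^*$, so that $(\rho_i^*)^3=2\|f_i\|^2$.

*Proof of Proposition 1:*

***Step 1 (upper bound):*** Let $i$ be an IIDG other than the lead, with neighbors $i\pm1$. Then $f_i(0)=0$ and $\dot f_i=\rho_i^*(f_{i-1}+f_{i+1}-2f_i)$. Multiplying by $f_i$ and integrating gives

$$2\|f_i\|\le\|f_{i-1}\|+\|f_{i+1}\|.$$

Thus $(\rho_i^*)^{3/2}$ is a convex sequence along the ring cut at the lead. It is symmetric by uniqueness of the profile. Hence $\rho_i^*$ is a nonincreasing function of $\nu_i$.

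For an integer $k$ with $2\le k\le\max_j\nu_j$, the test vector $\psi_j=\min(\nu_j/k,1)$ gives

$$\operatorname{cap}_L\{j:\nu_j\ge k\}\le\frac{4+2(k-2)}{k^2}=\frac2k.$$

Take $k=\lfloor\nu_i/2\rfloor+1$. At least $\nu_i/2$ nodes satisfy $k\le\nu_j\le\nu_i$, and each has gain at least $\rho_i^*$. By (7), $(\rho_i^*)^2\le8/\nu_i^2$.

***Step 2 (lower bound):*** Let $\theta=\min_j\nu_j\rho_j^*$ be attained at node $i$. Put $X=\nu_i$, $T=12X^3/\theta$ and $Z=\int_0^T\varphi\,dt$. Then $Z\le T\mathbf 1$ and $D_{\rho^*}LZ\le\mathbf 1$. So $(LZ)_j\le2X/\theta$ on the set $S=\{j:\nu_j<2X\}$.

Consider

$$\Psi(x)=\frac{Tx}{2X}+\frac X\theta\,x(4X-x),$$

which is increasing on $[0,2X]$, and put $\psi_j=\Psi(\nu_j)$. At the lead, $(L\psi)_j=3\Psi(2)-2\Psi(3)=6X/\theta$. At every other node of $S$,

$$(L\psi)_j\ge2\Psi(\nu_j)-\Psi(\nu_j-1)-\Psi(\nu_j+1)=2X/\theta.$$

Any node outside $S$ adjacent to $S$ has $\nu_j=2X$, and so $\psi_j\ge T\ge Z_j$. Since $L_{SS}^{-1}$ is nonnegative, $Z\le\psi$ on $S$. As $\varphi_i$ is nonincreasing,

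$$T\varphi_i(T)\le Z_i\le\frac T2+\frac{3X^3}\theta=\frac{3T}4.$$

Thus $\int_0^Tf_i\ge1/4$, which gives $\|f_i\|^2\ge1/(16T)$. Therefore

$$\frac{\theta^3}{X^3}=2\|f_i\|^2\ge\frac\theta{96X^3},$$

and $\theta\ge1/10$. ∎

*Proof of Proposition 2:* Let $k(i)$ be the level of node $i$. The positive vector $\chi_i=2^{k(i)/2}$ satisfies $L\chi\ge(3-2\sqrt2)\chi$. Pairing this with a nonnegative eigenvector for $\lambda_1$ gives $\lambda_1\ge3-2\sqrt2$.

Let $\psi_i=k(i)^{-3/2}$. We have $(1-1/k)^{-3/2}\le1+4/k$ for $k\ge2$. Hence the children of node $i$, if any, contribute at least $-8\psi_i/k(i)$ to $(L\psi)_i$. The pinning term contributes $8\psi_i/k(i)$, and the parent contributes a nonnegative amount. So $L\psi\ge0$, and therefore $\exp(-D_{\rho^*}Lt)\psi\le\psi$.

Put $\theta=\max_i\rho_i^*\sqrt{k(i)}$. Then $f(0)=D_{\rho^*}\iota\le8\theta\psi$, so $f(t)\le8\theta\psi$ for all $t$. Since $f_i$ is a probability density,

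$$(\rho_i^*)^3=2\|f_i\|^2\le16\,\theta\,k(i)^{-3/2}.$$

At a maximizing node this gives $\theta\le4$. Finally, $\mu_1$ is at most the root's diagonal entry of $D_{\rho^*}^{1/2}LD_{\rho^*}^{1/2}$. That entry is at most $(4/\sqrt n)(2+8/n)\le24/\sqrt n$. ∎
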